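# Stability of LMS Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The moment stability theory of the LMS algorithm for unbounded, correlated signals rests on persistent excitation. This paper develops a theory that does not. The signals are outputs of uniformly stable time-varying filters, in finite or infinite dimension, driven by independent innovations with an exponential moment. We assume in addition that the filter is stable relative to the local second moments of its output. For small step-sizes $\mu$, every trajectory of the homogeneous LMS equation is then bounded in $L_p$ and stays within $O(\sqrt\mu)$ of the averaged trajectory for all time. Hence LMS is asymptotically stable if and only if the averaged recursion is. For disturbances independent of the regressors, we also obtain a mean-square $H^\infty$ bound and a tracking error formula. The relative condition follows from persistent excitation, but allows arbitrarily degenerate signals. It cannot be dropped: we construct a four-dimensional Gaussian signal, generated by a causal and uniformly stable filter, for which LMS is unbounded in mean square at every step-size in $(0,1)$. The exponential moment cannot be weakened either.

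**Index Terms**—Averaging, LMS algorithm, persistent excitation, products of random matrices, unbounded signals.

## I. INTRODUCTION

### A. The Contribution

Given regressors $\{\phi_k\}$ and a scalar signal $\{y_k\}$, the least mean squares (LMS) algorithm with step-size $\mu>0$ computes

$$x_{k+1}=x_k+\mu\phi_k(y_k-\phi_k^\top x_k).\tag{1}$$

Its errors are propagated by a random product $\beta$, which in practice is replaced by its averaged counterpart $\bar\beta$:

$$\beta(t,k)=\prod_{j=k}^{t-1}(I-\mu\phi_j\phi_j^\top),\qquad \bar\beta(t,k)=\prod_{j=k}^{t-1}(I-\mu R_j).\tag{2}$$

Here $R_j=E[\phi_j\phi_j^\top]$, and later factors stand on the left.

Guo, Ljung, and Wang [1] studied signals obtained by uniformly stable filtering of a mixing noise with Gaussian-type tails. They proved that $\beta$ is $L_p$-exponentially stable for small $\mu$ exactly when, for some $n$ and $\delta>0$,

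$$\sum_{j=k}^{k+n-1}R_j\ge\delta I,\qquad\forall k\ge0.\tag{3}$$

When this persistent excitation condition fails, their theorem excludes an exponential rate. It does not tell whether the algorithm stays bounded, converges, or predicts well. Yet (3) fails whenever the input has ever longer pauses or some direction fades out, and it always fails in infinite dimension.

The difficulty is that (3) does two jobs. It makes $\bar\beta$ contract. It also pays for the steps with $\mu|\phi_k|^2>2$, at which LMS expands, and which no choice of $\mu$ excludes for Gaussian signals. Without (3) there is no uniform contraction to set against these steps.

For linear filters of independent innovations we prove the following.

- *The other hypotheses of [1] do not make LMS stable.* There is a Gaussian signal satisfying all of them, except (3), for which LMS is unbounded in mean square for every $\mu\in(0,1)$ (Theorem 3).
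- *A scale-free condition on the filter replaces (3).* Under Conditions A1) and A2) below, and for small $\mu$, LMS is bounded in $L_p$ and follows the averaged recursion to within $O(\sqrt\mu)$ over the infinite horizon (Theorem 1). No contraction of $\bar\beta$ is assumed, and the dimension does not enter the constants.
- *Under the same conditions, convergence has an exact criterion.* One has $\beta\to0$ if and only if $\bar\beta\to0$ (Theorem 2). Tracking can also be analyzed without excitation, for disturbances independent of the regressors (Theorems 5 and 6).
- *The right tail condition is exponential rather than Gaussian.* For i.i.d. scalar innovations, an exponential moment is necessary and sufficient for small-step stability with every stable filter that yields (3) (Theorems 2 and 4).

### B. Earlier Work

Two classical settings need no excitation. If $\mu|\phi_k|^2\le1$, each factor of $\beta$ is a contraction. This underlies the $H^\infty$ optimality of LMS [2] and the worst-case loss bounds of [3]. The recent excitation-free prediction bound of Jin, Zheng, and Guo [4] also assumes bounded regressors, and it uses normalization and projection. If instead the regressors are independent, a fourth-moment condition suffices, even in Hilbert space [5], [6]. Condition A2) is modeled on that condition.

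For signals that are both unbounded and of infinite memory, the moment stability results known to us require exponential stability of the averaged system. This is so in [7] and [1], and in the Markov-chain results of Priouret and Veretennikov [8] and Durmus *et al.* [9]. Li and Wu [10] pursue a different goal, namely distributional approximations for stationary designs when moments of the iterates need not exist.

Our main tool is a Lyapunov function defined on random vectors rather than on their values. It is a weighted norm of the Hoeffding decomposition [11], with weights that decrease as the influence of each innovation is used up. Shrinking norms are borrowed from abstract Cauchy–Kowalewski theory [12]. The splitting of a multiplication operator in Lemma 1 is familiar from Fock-space calculus [13]. The counterexample combines the parameter drift mechanism of [14] with a compute-and-erase recursion in the spirit of [15].

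## II. THE MAIN RESULTS

### A. Notations

The regressors take values in a real separable Hilbert space $H$, for instance $\mathbb R^d$. We write $u^\top v$ for the inner product, $|u|$ for the norm, $\|\cdot\|$ for the operator norm, and $\|x\|_p=(E|x|^p)^{1/p}$. The signal is

$$\phi_k=\xi_k+\sum_{i\in\mathbb Z}\eta_{ki},\qquad \eta_{ki}=A_{ki}\varepsilon_i,\qquad k\ge0.\tag{4}$$

The $\xi_k$ and $A_{ki}$ are deterministic. The $\varepsilon_i$ are independent zero-mean vectors in a separable Hilbert space. We use two conditions, with constants $\alpha>0$, $L\ge1$ and numbers $a_{ki}\ge\|A_{ki}\|$.

**A1)** For all $k$ and $i$,
$$|\xi_k|\le L,\qquad \sum_{j}a_{kj}\le L,\qquad \sum_{j}a_{ji}\le L,\qquad Ee^{\alpha|\varepsilon_i|}\le L.$$

**A2)** For some integer $h\ge0$ and all $k$ and $i$,
$$E\big[e^{\alpha|\varepsilon_i|}\eta_{ki}\eta_{ki}^\top\big]\le La_{ki}^2G_k,\qquad G_k\triangleq R_k+\dots+R_{k+h}.$$

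The summability in A1) covers the uniformly stable filters of [1], defined by $\sum_j\sup_k\|A_{k,k-j}\|<\infty$. Condition A2) measures the contribution of each innovation against $G_k$ instead of $I$. It imposes no lower bound on $G_k$.

### B. The Main Results

**Theorem 1:** Let A1) and A2) hold, and let $p\ge1$. There are $\mu^*>0$ and $c$, depending only on $\alpha,L,h,p$, such that for all $\mu\in(0,\mu^*]$, $t\ge k\ge0$, and $u\in H$,

$$\|\beta(t,k)u\|_p\le(1+c\mu)|u|,\tag{5}$$

$$\|\beta(t,k)u-\bar\beta(t,k)u\|_p\le c\sqrt\mu\,|u|.\tag{6}$$

**Theorem 2:** Let A1) and A2) hold, and let $p\ge1$. There is $\mu^*>0$, depending only on $\alpha,L,h,p$, such that the following hold for each $\mu\in(0,\mu^*]$.

1. $\lim_{t}\|\beta(t,k)u\|_p=0$ for all $k,u$ if and only if $\lim_t\bar\beta(t,k)u=0$ for all $k,u$.
2. There are $M_0,\lambda>0$ with $\|\beta(t,k)u\|_p\le M_0e^{-\lambda\mu(t-k)}|u|$ for all $t\ge k$ and $u$ if and only if (3) holds. In that case $M_0$ and $\lambda$ can be chosen independently of $\mu$.

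All proofs are given in Section IV.

*Remark 1:* Given A1), Condition A2) holds in each of the following cases, after adjusting $\alpha$, $L$, and $a_{ki}$.

- **Persistent excitation.** With $\alpha$ halved, the left side of A2) is at most $ca_{ki}^2I$, and (3) gives $I\le G_k/\delta$ for $h=n-1$. Thus Theorem 2 contains the sufficiency part of [1, Cor. 1], under a weaker tail condition.
- **Arbitrary fading.** With $h=0$, both conditions are preserved when $\phi_k$ is replaced by $B_k\phi_k$, for any deterministic $B_k$ with $\|B_k\|\le1$. One may therefore start from a signal with $R_k\ge\delta I$ and attenuate, rotate, or switch off its components at will.
- **Finite-order filters.** Let the coefficients be arbitrary bounded operators, and let the innovations be Gaussian, or i.i.d. in finite dimension. Then $E[e^{\alpha|\varepsilon_i|}\varepsilon_i\varepsilon_i^\top]\le cE[\varepsilon_i\varepsilon_i^\top]$ for small $\alpha$, and $E[\eta_{ki}\eta_{ki}^\top]\le R_k$. Take $a_{ki}$ constant on the band of the filter.
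- **Infinite-dimensional Gaussian signals.** Let $\phi_k=\sum_jc_j\varepsilon_{k-j}$, with a nonzero summable scalar sequence $\{c_j\}$ and i.i.d. Gaussian $\varepsilon_i\in H$. Each $E[\eta_{ki}\eta_{ki}^\top]$ equals $c_{k-i}^2R_k/\sum_jc_j^2$. If $R_k$ is injective, Theorem 2 gives convergence in $L_p$, although (3) is impossible.

Bounded signals, and independent Gaussian signals of bounded power, are stable for small $\mu$ without any excitation. One might therefore expect (5) to hold for all Gaussian signals satisfying A1). It does not.

**Theorem 3:** Let $\{\varepsilon_i\}$ be i.i.d. $N(0,1)$ and let $\vartheta>0$. Consider signals in $\mathbb R^4$ of the form

$$\phi_k=\xi_k+\sum_{j\ge0}A_{k,k-j}\varepsilon_{k-j},\qquad|\xi_k|\le1,\qquad\sum_{j\ge0}\sup_k|A_{k,k-j}|\le\vartheta.\tag{7}$$

1. For each $\mu_0\in(0,1)$ there is such a signal, with coefficients of some period $T$, that satisfies (3) and for which $E\|\beta(nT,0)\|^2$ grows exponentially in $n$ for every $\mu\in[\mu_0,1]$.
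2. There is such a signal for which
$$\limsup_{t\to\infty}E\|\beta(t,0)\|^2=\infty\qquad\text{for every }\mu\in(0,1).$$

*Remark 2:* By part 1, the step-size bound in [1, Th. 2] must depend on the excitation constants. No bound in terms of the tails, the mixing rate, and the filter gain alone is valid.

The tail condition in A1) is also the best possible.

**Theorem 4:** Let $\{\varepsilon_i\}$ be real and i.i.d., with zero mean and finite variance. Suppose that $Ee^{\alpha|\varepsilon_0|}=\infty$ for all $\alpha>0$. Then there is a summable sequence $\{c_j\}$ such that $\phi_k=\sum_{j\ge0}c_j\varepsilon_{k-j}$ satisfies (3), but $\sup_tE|\beta(t,0)|=\infty$ for every $\mu>0$.

## III. PERFORMANCE OF ADAPTIVE TRACKING

Suppose that $y_k=\phi_k^\top x_k^*+v_k$. Put $\tilde x_k=x_k-x_k^*$ and $\Delta_k=x_k^*-x_{k-1}^*$, so that

$$\tilde x_{k+1}=(I-\mu\phi_k\phi_k^\top)\tilde x_k+\mu\phi_kv_k-\Delta_{k+1}.\tag{8}$$

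Without excitation the parameter need not be identifiable, and the main quantity of interest is the prediction error $e_k=\phi_k^\top\tilde x_k$. We assume the following.

**A3)** The variables $\tilde x_0$, $\{v_k\}$, $\{\Delta_k\}$ are square integrable and jointly independent of $\{\varepsilon_i\}$.

In this section $\mu^*$ and $c$ depend only on $\alpha,L,h$.

### A. First Performance Analysis

Here the disturbances may be biased, correlated, or deterministic.

**Theorem 5:** Under A1)–A3), for all $\mu\in(0,\mu^*]$ and $t\ge1$,

$$\Big(E|\tilde x_t|^2+\mu\sum_{k<t}Ee_k^2\Big)^{1/2}\le(1+c\mu)\bigg[\Big(E|\tilde x_0|^2+\mu\sum_{k<t}Ev_k^2\Big)^{1/2}+\sum_{k=1}^t\|\Delta_k\|_2\bigg].$$

When $\Delta_k\equiv0$ and $\mu|\phi_k|^2\le1$, the pathwise version with constant one is the $H^\infty$ bound of [2]. Theorem 5 shows that it survives in mean square for unbounded correlated signals, at the price of a factor $1+O(\mu)$.

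### B. Second Performance Analysis

For white disturbances the error can be computed. Let $\sigma_k^2=Ev_k^2$, $Q_k=E[\Delta_k\Delta_k^\top]$, $\Pi_0=E[\tilde x_0\tilde x_0^\top]$, and

$$\Pi_{k+1}=(I-\mu R_k)\Pi_k(I-\mu R_k)+\mu^2\sigma_k^2R_k+Q_{k+1}.$$

**Theorem 6:** Let A1)–A3) hold. Let $\tilde x_0$ and all the $v_k$ and $\Delta_k$ be mutually independent, with $Ev_k=0$ and $E\Delta_k=0$. Then for all $\mu\in(0,\mu^*]$ and $t\ge1$,

$$\big\|E[\tilde x_t\tilde x_t^\top]-\Pi_t\big\|_{\rm tr}+\mu\sum_{k<t}\big|Ee_k^2-\operatorname{tr}(R_k\Pi_k)\big|\le c\sqrt\mu\Big[\operatorname{tr}\Pi_0+\sum_{k<t}(\mu^2\sigma_k^2+\operatorname{tr}Q_{k+1})\Big],$$

where $\|\cdot\|_{\rm tr}$ is the trace norm.

The recursion for $\Pi_k$ was justified under (3) in [1, Th. 5]. Theorem 6 shows that it describes the time-averaged prediction error without (3). For example, suppose that $\sigma_k\le\sigma$ and $\operatorname{tr}Q_k\le\gamma^2$. Taking traces in the recursion and summing gives

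$$\limsup_{t\to\infty}\frac1t\sum_{k<t}Ee_k^2\le\frac12\Big(\mu\sigma^2\sup_k\operatorname{tr}R_k+\frac{\gamma^2}\mu\Big)+c\sqrt\mu\Big(\mu\sigma^2+\frac{\gamma^2}\mu\Big).$$

Thus the classical tradeoff between noise and lag remains valid as an upper bound.

## IV. PROOF OF THEOREMS 1–6

### A. Proof of Theorem 1

Throughout this subsection $\mu\le1$, and $c$ may change from line to line. By A1), $E|\phi_k|^2\le c$, and so $\|G_k\|\le c$.

Let $E_i$ denote integration over $\varepsilon_i$ alone. Every square-integrable function $x$ of the innovations has a unique orthogonal Hoeffding decomposition $x=\sum_Sx_S$ over the finite sets $S\subset\mathbb Z$. Here $x_S$ depends only on $\{\varepsilon_i:i\in S\}$, and $E_ix_S=0$ for $i\in S$. We identify $x$ with the family $(x_S)$. In intermediate steps we also allow families that violate $E_ix_S=0$.

Call $q=(q_i)$ *admissible* if $0\le q_i\le\alpha/2$ for all $i$. Set

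$$w_i=e^{q_i(1+|\varepsilon_i|)},\qquad w_S=\prod_{i\in S}w_i,\qquad[z,x]_q=\sum_SE[w_S\,z_S^\top x_S],\qquad[x]_q^2=[x,x]_q.$$

For a random vector, $[x]_q\ge[x]_0=\|x\|_2$. For a deterministic vector, $[u]_q=|u|$.

In the next two lemmas fix $k$, a number $\theta>0$, and $q$ such that both $q$ and $q'=(q_i+\theta a_{ki})_i$ are admissible. We suppress the index $k$, and brackets without a subscript refer to $q$. Constants may depend on $\theta$, but not on $k$ or $q$.

Let $N$ multiply the $S$-component of a family by $N_S=\sum_{i\in S}a_i(1+|\varepsilon_i|)$. Define

$$Z=\phi\phi^\top-R,\qquad\rho(x)=[G^{1/2}x],\qquad D(x)=[x]_{q'}^2-[x]_q^2=\big[(e^{\theta N}-1)^{1/2}x\big]^2.$$

**Lemma 1:** If $x$ and $z$ are random vectors with finite $[\cdot]_{q'}$, then

$$|[z,Zx]|\le c\Big\{\rho(z)\sqrt{D(x)}+\sqrt{D(z)}\,\rho(x)+\sqrt{D(z)D(x)}\Big\},\tag{9}$$

$$[\phi\phi^\top x]^2+[Zx]^2\le c\{\rho(x)^2+D(x)\},\tag{10}$$

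$$[\phi]\le c,\qquad|[z,\phi]|\le c\big\{\rho(z)+\sqrt{D(z)}\big\}.\tag{11}$$

The essential point is that (9) has no term $\rho(z)\rho(x)$.

*Proof:* Put $\nu(x)=[(N+N^2)^{1/2}x]$, so that $\nu(x)\le c\sqrt{D(x)}$. Let $P_i$ delete the components with $i\notin S$. By the Schwarz inequality,

$$\sum_ia_i[P_ix]\le\Big(L\sum_ia_i[P_ix]^2\Big)^{1/2}\le c\nu(x).\tag{12}$$

*Step 1: Splitting the multiplication.* For a scalar random variable $f$, the Hoeffding family of $\eta_if$ is $M_if+C_if+K_if$, where

$$(M_if)_S=1_{i\in S}\,\eta_if_S,\qquad(C_if)_S=1_{i\in S}\,\eta_if_{S\setminus i},$$

$$(K_if)_S=(1_{i\notin S}-1_{i\in S})\,E_i[\eta_if_{S\cup i}].$$

Indeed, if $i\notin S$, then $\eta_if_S$ is a component of index $S\cup i$. If $i\in S$, it is the sum of $\eta_if_S-E_i[\eta_if_S]$, of index $S$, and $E_i[\eta_if_S]$, of index $S\setminus i$.

Define $M_i',C_i',K_i'$ on vector families in the same way, with $\eta_i^\top$ in place of $\eta_i$. Omitting the subscript $i$ means summing over $i$.

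By A1) and A2), $E[w_i(1+|\varepsilon_i|^2)]\le c$ and $E[w_i\eta_i\eta_i^\top]\le ca_i^2G$. Integrating first over $\varepsilon_i$, we obtain for arbitrary families

$$[C_if]\le ca_i[f],\quad[C_i'x]\le ca_i\rho(x),\quad[K_if]\le ca_i[P_if],\quad[K_i'x]\le ca_i[P_ix].\tag{13}$$

For every $u\in H$ we also have
$$|u^\top E_i[\eta_if_{S\cup i}]|\le ca_i|G^{1/2}u|\,(E_if_{S\cup i}^2)^{1/2}.$$
Using this pointwise with $u=z_S$, and then the Schwarz inequality, gives

$$|[z,K_if]|\le ca_i\rho(z)[P_if].\tag{14}$$

Finally, $|(Mf)_S|\le N_S|f_S|$ and $|(M'x)_S|\le N_S|x_S|$.

It follows that

$$\phi f=(\xi+K)f+(M+C)f,\qquad\phi^\top x=(\xi^\top+C')x+(M'+K')x,$$

whenever $[(1+N)f]$ and $[(1+N)x]$ are finite. The series converge in the weighted norm, by (13) and dominated convergence. They therefore converge in $L_2$ and represent the stated products.

Since $\xi\xi^\top\le G$ and $C_i=P_iC_i$, the bounds (12)–(14) yield

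$$[(\xi^\top+C')x]\le c\rho(x),\qquad[(M'+K')x]\le c\nu(x),\tag{15}$$

$$|[z,(\xi+K)f]|\le c\rho(z)[f],\qquad|[z,(M+C)f]|\le c\nu(z)[f],\tag{16}$$

$$[\phi f]\le c[(1+N)f].\tag{17}$$

Taking $f=1$ proves (11).

*Step 2: Proof of (10).* Let $q''=(q+q')/2$. Use (17), the bound $(1+N)^2\le ce^{\theta N/2}$, and then (15) with weight $q''$:

$$[\phi\phi^\top x]^2\le c[\phi^\top x]_{q''}^2\le c[G^{1/2}x]_{q''}^2+c[(N+N^2)^{1/2}x]_{q''}^2.$$

The first squared norm on the right is at most $\rho(x)^2+\|G\|D(x)$. The second is at most $cD(x)$, because $(N+N^2)e^{\theta N/2}\le c(e^{\theta N}-1)$. Since $[Rx]\le c\rho(x)$, (10) follows.

*Step 3: Proof of (9).* By (15) and (16), $[z,\phi\phi^\top x]$ differs from $[z,(\xi+K)(\xi^\top+C')x]$ by at most the right side of (9). Put $\Gamma_i=E[\eta_i\eta_i^\top]$, so that $R=\xi\xi^\top+\sum_i\Gamma_i$. Then

$$(\xi+K)(\xi^\top+C')-R=\sum_i\xi C_i'+\sum_iK_i\xi^\top+\sum_{i\ne j}K_iC_j'+\sum_i(K_iC_i'-\Gamma_i).$$

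We have $C_i'=P_iC_i'$, and $P_i$ commutes with $C_j'$ for $j\ne i$. Hence (13) and (14) give

$$|[z,\xi C_i'x]|\le ca_i[P_iz]\rho(x),\qquad|[z,K_i\xi^\top x]|\le ca_i\rho(z)[P_ix],$$

$$|[z,K_iC_j'x]|\le ca_ia_j\rho(z)[P_ix]\qquad(i\ne j).$$

The $S$-component of $(K_iC_i'-\Gamma_i)x$ is $-1_{i\in S}\Gamma_i(x_{S\setminus i}+x_S)$. Since $\Gamma_i\le ca_i^2G$,

$$|[z,(K_iC_i'-\Gamma_i)x]|\le ca_i[P_iz]\rho(x).$$

Summing these four bounds and applying (12) proves (9). ∎

To pass from $R_k$ to $G_k$, define

$$T_k=\sum_{l=0}^h\frac{h-l}{h+1}R_{k+l},\qquad J_k=I-\mu T_k.$$

Then $0\le T_{k+1}\le G_k$ and $T_{k+1}-T_k=G_k/(h+1)-R_k$. Also $(1-c\mu)I\le J_k\le I$. We take $\mu$ so small that $J_k\ge I/2$ and $\mu R_k\le I$. Put

$$U(x)=[x,J_kx]_{q'},\qquad U^+(x)=[x,J_{k+1}x]_q,\qquad\mathcal E(x)=D(x)+\mu\rho(x)^2.$$

**Lemma 2:** Let $\kappa=1/(4h+4)$. There is a constant $c_0$ such that, for all small $\mu$ and all $x,z$ as in Lemma 1,

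$$U^+\big((I-\mu R)z-\mu Zx\big)\le U(z)-\kappa\mathcal E(z)+c_0\mu\,\mathcal E(x),\tag{18}$$

$$U^+\big((I-\mu\phi\phi^\top)x\big)\le U(x)-\tfrac\kappa2\mathcal E(x).\tag{19}$$

*Proof:* Expanding the product and using the properties of $T_k$, we find for small $\mu$

$$(I-\mu R)J_{k+1}(I-\mu R)\le J_k-\mu R-\frac{\mu G}{h+1}+c\mu^2G\le J_k-2\kappa\mu G.$$

Moreover $[z,J_kz]_q\le U(z)-D(z)/2$. Hence
$$U^+((I-\mu R)z)\le U(z)-2\kappa\mathcal E(z).$$

Next, $[J_{k+1}(I-\mu R)z-z]\le c\mu\rho(z)$. By (9) and (10), the cross term in (18) therefore satisfies

$$2\mu\big|[J_{k+1}(I-\mu R)z,Zx]\big|\le c\sqrt{\mu\,\mathcal E(z)\mathcal E(x)}\le\kappa\mathcal E(z)+c\mu\mathcal E(x).$$

The remaining term is $\mu^2U^+(Zx)\le c\mu\mathcal E(x)$, by (10). This proves (18). For (19), take $z=x$ and $c_0\mu\le\kappa/2$. ∎

We now prove Theorem 1. It suffices to treat $p=2m$ with $m$ a positive integer. Use the admissible weights

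$$q^{(j)}_i=\frac{\alpha}{2L}\sum_{l\ge j}a_{li},$$

write $[\cdot]_{(j)}$ for the corresponding norms, and let $\theta=\alpha/(2mL)$.

The vectors $x_j=\beta(j,k)u$ and $z_j=x_j-\bar\beta(j,k)u$ obey

$$x_{j+1}=(I-\mu\phi_j\phi_j^\top)x_j,\qquad z_{j+1}=(I-\mu R_j)z_j-\mu Z_jx_j.\tag{20}$$

Set $\Lambda=2c_0/\kappa$ and

$$X_j=\big(J_j^{1/2}x_j,\ (\Lambda\mu)^{-1/2}J_j^{1/2}z_j\big)\in H\oplus H.$$

Then (20) reads $X_{j+1}=F_jX_j$ for a random linear operator $F_j$. Divide (18) by $\Lambda\mu$ and add (19). This shows that

$$[F_jX]_q\le[X]_{q'}$$

for every random $X$ and every admissible pair $q$, $q'=(q_i+\theta a_{ji})_i$.

The same inequality holds when $F_j$ acts on one factor of a Hilbert tensor product, as is seen by expanding the other factors in an orthonormal basis. Apply it to the $m$ factors of $F_j^{\otimes m}$ in turn, lowering the weight by $(\theta a_{ji})_i$ each time. We obtain

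$$[X_{j+1}^{\otimes m}]_{(j+1)}\le[X_j^{\otimes m}]_{(j)}.$$

Since $X_k=(J_k^{1/2}u,0)$ is deterministic,

$$E|X_t|^{2m}\le[X_t^{\otimes m}]_{(t)}^2\le|X_k|^{2m}\le|u|^{2m}.$$

Together with $J_t\ge(1-c\mu)I$, this gives (5) and (6). ∎

### B. Proof of Theorem 2

Take $m=1$ above, and let $\mathcal E_j$ denote $\mathcal E$ for $q=q^{(j+1)}$, $q'=q^{(j)}$. Lemma 2 also applies to a *random* initial vector $x_k$ with $[x_k]_{(k)}<\infty$. Put $z_k=0$ in (20), and sum first (19) and then (18):

$$[x_t]_{(t)}^2+\sum_{j=k}^{t-1}\mathcal E_j(x_j)\le c[x_k]_{(k)}^2,\qquad[z_t]_{(t)}^2+\sum_{j=k}^{t-1}\mathcal E_j(z_j)\le c\mu[x_k]_{(k)}^2.\tag{21}$$

For small $\mu$, restarting a trajectory at any time $j$ therefore gives

$$[x_t]_{(t)}\le[\bar\beta(t,j)x_j]_{(j)}+\tfrac14[x_j]_{(j)},\qquad t\ge j.\tag{22}$$

In the other direction, (6) gives

$$|\bar\beta(t,j)u|\le\|\beta(t,j)u\|_p+\tfrac14|u|.\tag{23}$$

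For $p>2$ we have $\|x\|_p^p\le\|x\|_2\|x\|_{2p-2}^{p-1}$. In view of (5), it is enough to prove both sufficiency statements for $p=2$.

*Part 1, sufficiency:* The operators $\bar\beta(t,j)$ are contractions tending strongly to zero. By dominated convergence, the first term on the right of (22) tends to zero. Thus $\ell=\limsup_t[x_t]_{(t)}$ is finite and at most $[x_j]_{(j)}/4$ for every $j$. Hence $\ell\le\ell/4$, and $\ell=0$.

*Part 1, necessity:* Apply (23) to the vector $\bar\beta(j,k)u$. It shows that $\ell=\lim_t|\bar\beta(t,k)u|$ is at most $|\bar\beta(j,k)u|/4$ for every $j$. Again $\ell=0$.

*Part 2, sufficiency:* Let $|u|=1$, $\bar x_j=\bar\beta(j,k)u$, and $V=\mu\sum_{j=k}^{k+n-1}\bar x_j^\top R_j\bar x_j$. Since $\mu R_j\le I$, we have $V\le1-|\bar x_{k+n}|^2$, and $|\bar x_j-u|\le\sqrt{nV}$ for $k\le j\le k+n$. By (3) and the Minkowski inequality, $\sqrt{\mu\delta}\le(1+n)\sqrt V$. Therefore

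$$\|\bar\beta(k+n,k)\|^2\le1-\mu\delta/(1+n)^2.$$

So there is $T=O(1/\mu)$ with $\|\bar\beta(j+T,j)\|\le1/4$ for all $j$. By (22), $[x_{j+T}]_{(j+T)}\le[x_j]_{(j)}/2$. With (21) for the intermediate times, this gives the exponential bound.

*Part 2, necessity:* By (23), there is $n$ with $\|\bar\beta(k+n,k)\|\le1/2$ for all $k$. For $|u|=1$, with sums over $k\le j<k+n$,

$$\tfrac12\le|u-\bar\beta(k+n,k)u|=\Big|\mu\sum_j\bar\beta(k+n,j+1)R_ju\Big|\le\Big(n\mu\sum_ju^\top R_ju\Big)^{1/2}.$$

This is (3). ∎

### C. Proof of Theorem 3

Let $\varepsilon$ be a single $N(0,1)$ variable. A scalar step with regressor $b\varepsilon$ increases the mean square of the state $\varepsilon^m$ when $m$ is large. We show that LMS can create such a state, and later erase it, with arbitrarily little dissipation.

Fix $\mu_0\in(0,1)$ and an orthonormal basis $\mathbf e_0,\dots,\mathbf e_3$ of $\mathbb R^4$. We work first in $\mathbb R^3=\operatorname{span}(\mathbf e_1,\mathbf e_2,\mathbf e_3)$. States are polynomials in $(\varepsilon,\mu)$. Convergence means convergence in every $L_p$, uniformly in $\mu\in[\mu_0,1]$.

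A *word* is a finite list of pairs $(\psi_k,v_k)$, not depending on $\mu$. Here $\psi_k=\xi_k+b_k\varepsilon\in\mathbb R^3$ with $|\xi_k|\le1$, and $v_k$ is any real multiple of $\varepsilon$. A word acts on an input $z_0$ by

$$r_k=\psi_k^\top z_k+v_k,\qquad z_{k+1}=z_k-\mu\psi_kr_k.\tag{24}$$

Its *price* at this input is $\sum_k|b_k|+\sup_\mu E\sum_kr_k^2$.

Let $d(z,z')$ be the infimum of the numbers $\pi$ for which there are words, of price at most $\pi$ at $z$, whose outputs converge to $z'$. The function $d$ is lower semicontinuous in $z'$. It also satisfies the triangle inequality. To see this, choose the second word first, and note that its output and price are continuous in its input.

**Lemma 3:** If $z=p_1\mathbf e_1+p_2\mathbf e_2$ with polynomials $p_1,p_2$, then
$$d(z,\ z+\lambda\varepsilon^m\mathbf e_j)=0\qquad\text{for all }\lambda\in\mathbb R,\ m\ge1,\ j\in\{1,2\}.$$

*Proof:* By symmetry it suffices to treat $j=1$ at each stage.

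*Step 1: A slow rotation.* Let $\omega=2\pi/n$ and

$$\xi_k=\cos(k\omega)\mathbf e_3+\sin(k\omega)\mathbf e_1,\qquad\zeta_k=-\sin(k\omega)\mathbf e_3+\cos(k\omega)\mathbf e_1,\qquad g_k=\frac{1-\cos k\omega}{2\pi}.$$

Run (24) from $z$ for $n$ steps, with $\psi_k=\xi_k$ and $v_k=g_kf$, where $f$ is any scalar. The $\mathbf e_2$-component does not change. With $l_k=\zeta_k^\top z_k$, we have $r_0=0$, $l_0=p_1$, and

$$r_{k+1}=\cos\omega\,\{(1-\mu)r_k-v_k\}+l_k\sin\omega+v_{k+1},$$

$$l_{k+1}=l_k\cos\omega+\sin\omega\,\{v_k-(1-\mu)r_k\}.$$

Put $B=|p_1|+|f|$, $r^*=\max_{k\le n}|r_k|$, and $l^*=\max_{k\le n}|l_k|$. The two recursions give

$$r^*\le c\omega(l^*+B)/\mu_0,\qquad l^*\le B+2\pi(B+r^*).$$

For large $n$ it follows that $l^*=O(B)$ and $r^*=O(B/n)$. Then $l_{k+1}=l_k+\omega g_kf+O(B/n^2)$, and $\omega\sum_{k<n}g_k=1$. Since $z_n=l_n\mathbf e_1+p_2\mathbf e_2+r_n\mathbf e_3$, we conclude that

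$$z_n=z+f\mathbf e_1+O(B/n),\qquad\sum_kr_k^2=O(B^2/n),\tag{25}$$

with deterministic constants depending only on $\mu_0$. The choice $f=\lambda\varepsilon$ defines a word, and proves the case $m=1$.

*Step 2: Induction.* Assume the lemma for $m$, and put $Y=s^{-1}\lambda\varepsilon^m\mathbf e_2$ for a small $s>0$. Then $d(z,z+Y)=0$.

Apply to $z+Y$ the word $\psi_k=\xi_k+sg_k\varepsilon\mathbf e_2$, $v_k=0$, $k<n$. Writing the state as $\hat z_k+Y$, we have

$$r_k=\psi_k^\top\hat z_k+g_k\lambda\varepsilon^{m+1},\qquad\hat z_{k+1}=\hat z_k-\mu\psi_kr_k,\qquad\hat z_0=z.$$

This system is polynomial in $s$. At $s=0$ it is the system of Step 1 with $f=\lambda\varepsilon^{m+1}$. By (25), if $s=s_n\to0$ fast enough, the price tends to zero and $\hat z_n\to z+\lambda\varepsilon^{m+1}\mathbf e_1$.

Write $\hat z_n=z_n'+p_{3,n}\mathbf e_3$ with $z_n'\perp\mathbf e_3$. Repeating the step $(\mathbf e_3,0)$ removes the last term in the limit, at a price of at most $\sup_\mu Ep_{3,n}^2/\mu_0$, which tends to zero. By the induction hypothesis, $d(z_n'+Y,z_n')=0$. The triangle inequality now gives $d(z,z_n')\to0$, and lower semicontinuity completes the proof. ∎

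**Lemma 4:** For every $b>0$ there is a finite sequence $\phi_k=\xi_k+b_k'\varepsilon\in\mathbb R^4$, with $|\xi_k|\le1$ and $\sum_k|b_k'|\le3b$, whose LMS product $W$ satisfies
$$\inf_{\mu\in[\mu_0,1]}E(\mathbf e_0^\top W\mathbf e_0)^2>1.$$

*Proof:* Put $u=\mu b^2$ and $u_0=\mu_0b^2$, and choose $m\ge1$ with $(2m+3)u_0>2$. Starting from zero, perform three operations.

1. Create $\varepsilon^m\mathbf e_1$, by Lemma 3.
2. Apply the step $(b\varepsilon\mathbf e_1,0)$, which gives $(\varepsilon^m-u\varepsilon^{m+2})\mathbf e_1$.
3. Add $(-\varepsilon^m+u_0\varepsilon^{m+2})\mathbf e_1$, by Lemma 3, which leaves $(u_0-u)\varepsilon^{m+2}\mathbf e_1$.

Consider

$$F=|z_{\rm end}|^2+\mu\sum_k(2-\mu|\psi_k|^2)r_k^2.$$

Let $\tau=E\varepsilon^{2m+2}$, so that $E\varepsilon^{2m+4}=(2m+3)\tau$. The ideal final state and the middle step together contribute to $EF$ the amount

$$\tau\big\{2u+(2m+3)[(u-u_0)^2-u^2]\big\}\le-\tau u_0\{(2m+3)u_0-2\}<0.$$

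Here we used $u^2-(u-u_0)^2\ge u_0u$ and $u\ge u_0$. Every other step contributes at most $2r_k^2$ to $F$. Choose the word for operation 3, and then the word for operation 1, accurately and cheaply enough. This produces a word with $\sum|b_k|\le2b$ and $\sup_\mu EF<0$.

Now set $\phi_k=\psi_k+sv_k\mathbf e_0$, and run the homogeneous LMS recursion from $x_0=\mathbf e_0/s$. With $x_k=\mathbf e_0/s+\hat x_k$, we have

$$\phi_k^\top x_k=\phi_k^\top\hat x_k+v_k,\qquad\hat x_{k+1}=\hat x_k-\mu\phi_k(\phi_k^\top x_k),\qquad\hat x_0=0.$$

This system is polynomial in $s$ and reduces to (24) at $s=0$. Summing the identity

$$|x_{k+1}|^2=|x_k|^2-\mu(2-\mu|\phi_k|^2)(\phi_k^\top x_k)^2$$

gives $(\mathbf e_0^\top x_{\rm end})^2=s^{-2}-F_s$, where $F_s\to F$ as $s\to0$. Hence

$$E(\mathbf e_0^\top W\mathbf e_0)^2=1-s^2EF_s.$$

Any sufficiently small $s>0$ has the required properties. ∎

*Proof of part 1:* Append to the sequence of Lemma 4 a number $l$ of copies of each of $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Call the result a *block*, and let $W_l$ be its product. As $l\to\infty$, the map $\mathcal T(X)=E[W_lXW_l^\top]$ on symmetric matrices converges, uniformly in $\mu$, to

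$$X\mapsto E[\mathbf e_0^\top WXW^\top\mathbf e_0]\,\mathbf e_0\mathbf e_0^\top.$$

The limit has the eigenvalue $E(\mathbf e_0^\top W\mathbf e_0)^2$. For large $l$, the spectral radius of $\mathcal T$ is therefore at least some $\chi>1$ throughout $[\mu_0,1]$. Since $\mathcal T$ preserves the semidefinite order,

$$\|\mathcal T^n(I)\|=\|\mathcal T^n\|\ge\chi^n.\tag{26}$$

Repeat the block periodically, letting the copy that starts at time $i$ use the innovation $\varepsilon_i$. With $b=\vartheta/3$ the signal has the form (7), and (26) gives exponential growth.

It also satisfies (3). A nonzero null vector of the sum of the $R_k$ over one period would be a multiple of $\mathbf e_0$ orthogonal to every $\phi_k$. That would give $W\mathbf e_0=\mathbf e_0$, contrary to Lemma 4.

*Proof of part 2:* For $j=2,3,\dots$, take a block with $\mu_0=1/j$ and $b=2^{-j}\vartheta/3$. At stage $j$ repeat it $n_j$ times, with fresh innovations as above. At any given lag, the supremum of the coefficient norms is at most their sum over the different block types. Hence (7) holds, whatever the $n_j$.

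For $\mu<1$, each factor of $\beta$ is almost surely invertible, because its determinant is a polynomial in one innovation that does not vanish at zero. At the start of stage $j$, the matrix $E[\beta(t,0)\beta(t,0)^\top]$ is thus positive definite. By continuity, this holds uniformly for $\mu\in[1/j,1-1/j]$.

By (26), we can choose $n_j$ so that $E\|\beta(t,0)\|^2\ge j$ at the end of stage $j$, for all such $\mu$. Every $\mu\in(0,1)$ lies in all but finitely many of these intervals. ∎

### D. Proof of Theorem 4

Changing the sign of all innovations if necessary, we may assume that the positive part of $\varepsilon_0$ has no exponential moment. For each $n\ge1$ there is then $s_n\ge n^3$ with $P(\varepsilon_0>s_n)\ge e^{-s_n/n^3}$. Put

$$\ell_n=\lceil s_n/n^3\rceil,\qquad c_j=\sum_{n\ge1}\frac{2n}{s_n}1_{j<\ell_n}.$$

Then $0<\sum_jc_j\le\sum_n4/n^2$, and (3) holds.

Write $\phi_k=c_k\varepsilon_0+\phi_k'$. By the Markov inequality, $P(\phi_k'\ge-n)\ge1/2$ for all $k$ when $n$ is large. These events are increasing in the independent variables $\{\varepsilon_i:i\ne0\}$. Harris's inequality [16] states that increasing events are positively correlated under a product measure. So the events with $0\le k<\ell_n$ occur together with probability at least $2^{-\ell_n}$.

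If in addition $\varepsilon_0>s_n$, then $\phi_k\ge n$ for all $k<\ell_n$. Consequently, for any $\mu>0$ and large $n$,

$$E|\beta(\ell_n,0)|\ge\Big(\frac{\mu n^2-1}{2e}\Big)^{\ell_n}\longrightarrow\infty.\qquad∎$$

### E. Proof of Theorem 5

By linearity and the Minkowski inequality, it suffices to treat $\Delta_k\equiv0$ with an arbitrary starting time, since each $\Delta_j$ acts as an initial error at time $j$. We label the starting time zero. By A3) we may condition on $\tilde x_0$ and $\{v_k\}$, and so regard them as deterministic. Let $V=|\tilde x_0|^2+\mu\sum_{k<t}v_k^2$.

Use the weights of Section IV-B. Write $\tilde x_{k+1}=x'+\mu v_k\phi_k$, where $x'=(I-\mu\phi_k\phi_k^\top)\tilde x_k$. By (10),

$$[J_{k+1}x'-\tilde x_k]\le c\mu\big\{\rho(\tilde x_k)+\sqrt{D(\tilde x_k)}\big\}.$$

Together with (11), this gives

$$2\mu\big|v_k[J_{k+1}x',\phi_k]\big|\le c|v_k|\sqrt{\mu\mathcal E_k(\tilde x_k)}\le\tfrac\kappa4\mathcal E_k(\tilde x_k)+c\mu v_k^2.$$

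Hence, by (19) and (11),

$$U^+(\tilde x_{k+1})\le U(\tilde x_k)-\tfrac\kappa4\mathcal E_k(\tilde x_k)+c\mu v_k^2.$$

Summing gives $\sum_{k<t}\mathcal E_k(\tilde x_k)\le cV$. By (10), $E[|\phi_k|^2e_k^2]\le c\mathcal E_k(\tilde x_k)/\mu$, and therefore

$$\mu^2\sum_{k<t}E\big[|\phi_k|^2(e_k-v_k)^2\big]\le c\mu V.$$

Finally, (8) yields the identity

$$|\tilde x_{k+1}|^2+\mu e_k^2=|\tilde x_k|^2+\mu v_k^2-\mu(1-\mu|\phi_k|^2)(e_k-v_k)^2.$$

Summing and taking expectations, we get $E|\tilde x_t|^2+\mu\sum_{k<t}Ee_k^2\le(1+c\mu)V$. ∎

### F. Proof of Theorem 6

The solution of (8) is a sum of responses $x_k=\beta(k,j)\zeta$, one for each source $\zeta$. The sources are $\tilde x_0$ at time $j=0$, and $-\Delta_j$ and $\mu v_{j-1}\phi_{j-1}$ at each time $j\ge1$.

Conditionally on the innovations, cross moments of different responses vanish. Thus $E[\tilde x_k\tilde x_k^\top]$ and $Ee_k^2$ are sums over the sources. Likewise, $\Pi_k$ is the sum of the matrices $E[\bar x_k\bar x_k^\top]$, where $\bar x_k=\bar\beta(k,j)\zeta$.

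Consider one source, condition on the variables in A3), and put $z_k=x_k-\bar x_k$. By (21),

$$\big\|E[x_tx_t^\top]-E[\bar x_t\bar x_t^\top]\big\|_{\rm tr}\le\|z_t\|_2(\|x_t\|_2+\|\bar x_t\|_2)\le c\sqrt\mu\,[\zeta]_{(j)}^2.$$

For the prediction error, write

$$E(\phi_k^\top x_k)^2-E[\bar x_k^\top R_k\bar x_k]=E[x_k^\top Z_kx_k]+E[z_k^\top R_k(2x_k-z_k)].$$

Apply (9) with $q=0$ to the first term, noting that $\rho$ and $D$ increase with $q$. Apply the Schwarz inequality to the second. After multiplication by $\mu$, the absolute value of the difference is at most

$$c\sqrt\mu\,\mathcal E_k(x_k)+2\sqrt{\mathcal E_k(z_k)\mathcal E_k(x_k)}+\mathcal E_k(z_k).$$

By (21), the sum over $k$ is at most $c\sqrt\mu\,[\zeta]_{(j)}^2$.

For the three kinds of source, $[\zeta]_{(j)}^2$ equals $|\tilde x_0|^2$, equals $|\Delta_j|^2$, or is at most $c\mu^2v_{j-1}^2$ by (11). Removing the conditioning and summing over the sources proves the theorem. ∎

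## V. CONCLUDING REMARKS

For linear filters of independent innovations, the two roles of persistent excitation in LMS can be separated.

1. Protection against large regressors requires no excitation when the filter is stable relative to the second moments of its output. Under A1) and A2) and for small step-sizes, LMS is bounded, stays close to the averaged recursion for all time, and converges exactly when that recursion does.
2. Ordinary filter stability does not give this protection. An arbitrarily small Gaussian perturbation of a bounded deterministic signal can make LMS unbounded in mean square at every step-size in $(0,1)$.
3. For i.i.d. scalar innovations, an exponential moment is the exact tail requirement over the class of all stable filters that yield (3).

Three limitations should be kept in mind. Condition A2) is sufficient and cannot be omitted, but it is not claimed to be necessary for each individual signal. The innovations are independent, whereas [1, Th. 2] also allows $\phi$-mixing innovations. The tracking results assume disturbances independent of the regressors, and so do not cover feedback.
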